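\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dfixed}{D_{-}}

\title{Bounding Training Data Reconstruction with a Single Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise that is too weak to hide whether a record was used for training can still prevent an adversary from reconstructing that record.
Hayes, Mahloujifar and Balle quantified this by bounding the success of every reconstruction attack in terms of a blow-up function, both for general mechanisms and for DP-SGD.
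The proofs we know of bound each possible target separately and then combine the bounds using concavity and Jensen's inequality.
We give shorter, self-contained proofs that treat the prior as a whole.
For general mechanisms, we write down one test whose level is at most the prior success probability and whose power is arbitrarily close to the attack's success probability, or larger.
For DP-SGD, we write down one likelihood ratio, and the bound follows from a pointwise inequality.
Both results are obtained at full strength, with no use of convexity, composition theorems or duality between privacy notions.
\end{abstract}

\section{Introduction}

A trained model can reveal the examples it was trained on, sometimes in their entirety \citep{carlini2021,balle2022}.
The usual defense is differential privacy (DP) \citep{dwork2006}, implemented for deep learning by DP-SGD \citep{abadi2016}.
A DP guarantee speaks most directly about an adversary who knows a record and wonders whether it was used.
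An adversary who has to recover the record faces a harder task, so one expects less noise to be enough against them.

\citet{hayes2023} made this precise.
Suppose a blind guess reconstructs the target with probability at most $\kappa$.
Their main theorem says that no attack succeeds with probability greater than the best power, at level $\kappa$, of a test between two reference distributions.
For DP-SGD with $T$ steps, these are a Gaussian and a Gaussian mixture on $\R^T$.
Their attacks come close to this bound in experiments, and later work has used it for privacy accounting and noise calibration \citep{kaissis2023,kulynych2025}.

The conclusion concerns one testing problem, but the proof passes through one for each possible target.
It shows that each of these is dominated by the reference problem, and then averages the resulting bounds using the concavity of the optimal power.
In this paper we ask two questions.
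1) Can an attack be turned directly into the one test that appears in the conclusion?
2) For DP-SGD, is a domination result needed at all?

We make the following contributions.
\begin{itemize}
\item We prove the general theorem from the definitions alone, by exhibiting the test (Theorem~\ref{thm:general}).
\item We prove the DP-SGD bound without the general theorem and without a domination result (Theorem~\ref{thm:dpsgd}). After one coordinate is appended to the target's gradient, the likelihood ratio of the entire reconstruction experiment has exactly the law of the reference likelihood ratio.
\item We compare these arguments with the original ones and with the shortest route we can assemble from later work (Section~\ref{sec:compare}).
\end{itemize}
The bounds are those of \citet{hayes2023}; our contribution is the proofs.
They draw on classical ideas, notably the meta-converse of \citet{ppv2010}, which we credit in Appendix~\ref{app:related}.

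\section{The Reconstruction Problem in DP-SGD}

We first fix notation for the adversary and for the training algorithm.
All maps are assumed measurable, and mechanisms are Markov kernels.

\paragraph{Informed adversaries.}
The training set consists of a known part $\Dfixed$ and one additional record $Z$, drawn from a prior $\pi$.
The adversary knows $\Dfixed$, $\pi$ and the mechanism $M$.
It observes $W \sim M(\Dfixed \cup \{Z\})$ and outputs a guess $R(W)$.
Given an error function $\rho$ and a tolerance $\eta$, the attack \emph{succeeds} if $\rho(Z,R(W)) \le \eta$.
We may take $R$ to be deterministic, since a bound for deterministic attacks extends to randomized ones by conditioning on their coins.

\paragraph{DP-SGD.}
The algorithm has a number of steps $T \ge 1$, a sampling rate $q \in [0,1]$, a noise multiplier $\sigma > 0$ and a clipping norm $C > 0$.
We measure gradients in units of $C$.
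Thus the clipped gradient of a loss $\ell$ at parameters $\theta$ and record $z$ is
\[
v(\theta,z) = \frac{\nabla_\theta \ell(\theta,z)}{\max\{C, \|\nabla_\theta \ell(\theta,z)\|\}} \in \R^d ,
\qquad \|v(\theta,z)\| \le 1 .
\]
At each step every record joins the batch independently with probability $q$.
Let $K_t$ be the part of the batch that comes from $\Dfixed$, and let $b_t \in \{0,1\}$ indicate whether the target joins.
Step $t$ releases
\begin{equation}\label{eq:dpsgd}
g_t = \sum_{z \in K_t} v(\theta_t,z) + b_t\, v(\theta_t,Z) + N_t ,
\qquad N_t \sim \cN(0,\sigma^2 I_d) ,
\end{equation}
with fresh noise $N_t$.
The initialization $\theta_1$ is independent of the target, the batches and the noise, and $\theta_{t+1}$ is any function of $\theta_1, g_1,\dots,g_t$.
We let the adversary see all the gradients and also $K = (\theta_1,K_1,\dots,K_T)$, so that $W = (K,g_1,\dots,g_T)$.
Our bound then also covers adversaries who see only the gradients or only the final model.

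\section{Bounding Reconstruction with a Single Test}

This section states the two bounds and explains the idea behind each.
The complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Threat model and baseline}

\begin{definition}[\citealp{balle2022}]
A mechanism $M$ is $(\eta,\gamma)$-ReRo (reconstruction robust) for $\pi$ and $\rho$ if, for every $\Dfixed$, every attack succeeds with probability at most $\gamma$.
\end{definition}

The success probability of the best blind guess is
\[
\kappa = \sup_{z_0} \Pr_{Z \sim \pi}[\rho(Z,z_0) \le \eta] .
\]
Conditioning on $W$ gives the only property of $\kappa$ that we need:
\begin{equation}\label{eq:baseline}
\text{if $W$ is independent of $Z \sim \pi$, then } \Pr[\rho(Z,R(W)) \le \eta] \le \kappa .
\end{equation}

\subsection{Reconstruction robustness of general mechanisms}

For distributions $\mu,\nu$ on a common space and $s \in [0,1]$, the \emph{blow-up function} is
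\[
\cB_s(\mu,\nu) = \sup\{\mu(F) : F \text{ an event with } \nu(F) \le s\} .
\]
A \emph{test} is a function $\phi$ with values in $[0,1]$.
Its \emph{level} is $\nu(\phi) = \int \phi\, d\nu$ and its \emph{power} is $\mu(\phi) = \int \phi\, d\mu$.
As in \citet{hayes2023}, the pair $(\mu,\nu)$ is \emph{testable} if tests do no better than events: for every $s$, each test of level at most $s$ has power at most $\cB_s(\mu,\nu)$.

Write $\nu_{\Dfixed}$ for the law of $M(\Dfixed)$ and $\mu_{\Dfixed,z}$ for the law of $M(\Dfixed \cup \{z\})$.

\begin{theorem}[\citealp{hayes2023}]\label{thm:general}
Suppose that each $\Dfixed$ admits a testable pair $(\mu^*_{\Dfixed},\nu^*_{\Dfixed})$ such that, for all $z$ in a set of $\pi$-measure one (such as the support of $\pi$),
\begin{equation}\label{eq:hyp}
\cB_s(\mu_{\Dfixed,z},\nu_{\Dfixed}) \le \cB_s(\mu^*_{\Dfixed},\nu^*_{\Dfixed})
\qquad \text{for all } s \in [0,1] .
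\end{equation}
Then $M$ is $(\eta,\gamma)$-ReRo with $\gamma = \sup_{\Dfixed} \cB_\kappa(\mu^*_{\Dfixed},\nu^*_{\Dfixed})$.
\end{theorem}

The test behind this result is easy to describe.
Draw a target from the prior, compute the probability that the attack outputs it by accident when it is absent from the data, and use a nearly optimal reference event of that level.
By \eqref{eq:baseline} the overall level is at most $\kappa$, and by \eqref{eq:hyp} the power is essentially at least the attack's success probability.

\begin{remark}
Testability is assumed in the formal version of the theorem in \citet{hayes2023}, and it cannot be dropped.
If $M$ is constant and both reference distributions equal its output law, then $\cB_s = 0$ for $s<1$, although a blind guess may succeed with positive probability.
\end{remark}

\subsection{Reconstruction robustness of DP-SGD}

The reference distributions for DP-SGD live on $\R^T$:
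\[
\nu_{T,\sigma} = \cN(0,\sigma^2)^{\otimes T} ,
\qquad
\mu_{T,\sigma,q} = \big((1-q)\,\cN(0,\sigma^2) + q\,\cN(1,\sigma^2)\big)^{\otimes T} .
\]
Equivalently, $\mu_{T,\sigma,q}$ is the mixture of the Gaussians $\cN(b,\sigma^2 I_T)$ over vectors $b$ with independent Bernoulli$(q)$ entries.
Its density with respect to $\nu_{T,\sigma}$ is
\begin{equation}\label{eq:L}
L(x) = \prod_{t=1}^T \Big(1-q+q\,e^{(2x_t-1)/(2\sigma^2)}\Big) .
\end{equation}

\begin{theorem}[\citealp{hayes2023}]\label{thm:dpsgd}
For every $\pi$, $\rho$ and $\eta$, DP-SGD is $(\eta,\gamma)$-ReRo with $\gamma = \cB_\kappa(\mu_{T,\sigma,q},\nu_{T,\sigma})$.
\end{theorem}

To prove this we compare the real experiment with one in which the target is drawn but never used.
Their likelihood ratio depends on the directions and lengths of the target's gradients, both of which evolve during training.
The directions do not matter, because the noise is isotropic.
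The lengths do matter, so we append a coordinate that makes every length equal to one.
The likelihood ratio then becomes $L(X)$, where $X \sim \nu_{T,\sigma}$ when the target is unused, whatever the prior, the loss and the optimizer.
It remains to note that an event of probability at most $\kappa$ gains the most from this reweighting when it sits where $L$ is largest.

\section{Comparison with Existing Proofs}\label{sec:compare}

We now list what the earlier arguments use and what ours remove; Table~\ref{tab:compare} gives a summary.

\paragraph{The original proof.}
\citet{hayes2023} derive concavity of the blow-up function from a lemma of \citet{dong2022}, and obtain Theorem~\ref{thm:general} from a change of measure and Jensen's inequality.
To deduce Theorem~\ref{thm:dpsgd} they import two more results.
One is a divergence bound of \citet{mahloujifar2022}, which rests on a monotonicity calculation for Gaussians, a subsampling identity and a hybrid argument over the $T$ steps.
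The other is a duality formula of \citet{zhu2022} that converts divergences back into blow-up functions.

\paragraph{Later proofs.}
\citet{kulynych2025} state the general bound for $f$-DP mechanisms, and \citet{margaryan2026} prove a local version for Gaussian output perturbation.
Both keep the per-target bound followed by Jensen's inequality.
\citet{chua2025} prove domination for DP-SGD with a short simulator; they treat balls-and-bins batches, but the construction adapts to Poisson sampling.
The shortest proof of Theorem~\ref{thm:dpsgd} that we can assemble from the literature therefore has three stages.
A simulator gives domination for each target, concavity and Jensen's inequality average over targets, and the Neyman--Pearson lemma replaces tests by events.

\paragraph{What is removed.}
Our proof of Theorem~\ref{thm:dpsgd} replaces the first stage by the formula for a Gaussian density and omits the second.
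The third is the pointwise inequality \eqref{eq:pointwise}.
Trade-off curves and randomized tests never appear.
For Theorem~\ref{thm:general} the saving is smaller, because the earlier proof was already short.
That proof uses the fact that a mixture of tests is a test in order to establish concavity, and then applies Jensen's inequality.
We form one mixture and are done.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the proofs.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & Original & Later work combined & This paper \\
\midrule
Concavity and Jensen's inequality & yes & yes & no \\
Domination result for DP-SGD & hybrid argument & simulator & no \\
Duality with divergences & yes & avoidable & no \\
General theorem used for DP-SGD & yes & yes & no \\
Neyman--Pearson argument for DP-SGD & yes & yes & yes, inline \\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

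We gave direct proofs of the reconstruction bounds of \citet{hayes2023}.
In both, the target is treated as part of the randomness of a single testing problem, so there are no per-target bounds to combine.
For DP-SGD, the proof also explains where the reference pair comes from: it describes the inner products between the target's padded gradients and the noisy residuals, with and without the target in the training set.

\appendix

\section{Discussion of related work}\label{app:related}

This appendix records where the ideas in our proofs come from.
None of these works is invoked as a lemma.

\paragraph{Reconstruction and hypothesis testing.}
Bounding a decoder by one binary test, between the true joint law and a law under which the output ignores the input, is the meta-converse of \citet{ppv2010}.
\citet{kostina2013} extend it to recovery up to a distortion threshold, and \citet{vazquez2016} study its tightness.
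Our proof of Theorem~\ref{thm:dpsgd} is an instance of this method.
\citet{balle2022} also bound reconstruction by a change of measure, which they follow with H\"older's inequality.
We follow it with the inequality behind the Neyman--Pearson lemma \citep{lehmann2005}.
The baseline calculation \eqref{eq:baseline} is used by \citet{hayes2023}, and mixing tests is the idea behind the convexity lemma of \citet{dong2022}.

\paragraph{Adaptive Gaussian mechanisms.}
It is well known that adaptively chosen unit projections of fresh Gaussian noise are independent Gaussians; see \citet{koskela2022} for a related analysis of adaptive privacy losses.
Completing a vector to unit length with an extra coordinate is also a standard device.
The closest earlier arguments are the simulators of \citet{smith2022} and \citet{chua2025}.
They run in the opposite direction to our proof, turning a scalar $x$ into a vector with law $\cN(xv,\sigma^2(I-vv^\top))$.
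This is the conditional law of our unpadded residual given its score $X_t = x$.
Without the padding, our scores are the inner products used in the prior-aware attack of \citet{hayes2023}, who also describe an attack based on the likelihood.

\section{Proofs}\label{app:proofs}

In both proofs we fix the dataset $\Dfixed$ and the attack $R$, and write $p$ for the probability that the attack succeeds.

\subsection{Proof of Theorem~\ref{thm:general}}

Drop the subscript $\Dfixed$, and let $S_z = \{w : \rho(z,R(w)) \le \eta\}$.
Then $p = \Ex[\mu_Z(S_Z)]$, and $\Ex[\nu(S_Z)] \le \kappa$ by \eqref{eq:baseline}.

Fix $r \in (0,1)$.
For each $s \in \{0,1,r,r^2,\dots\}$ choose an event $F_s$ with
\[
\nu^*(F_s) \le s
\qquad\text{and}\qquad
\mu^*(F_s) \ge r\,\cB_s(\mu^*,\nu^*) .
\]
Round $\nu(S_z)$ up to the nearest such level $s(z)$, so that $r\,s(z) \le \nu(S_z) \le s(z)$.
By \eqref{eq:hyp}, for $\pi$-almost every $z$ we have $\mu_z(S_z) \le \cB_{s(z)}(\mu_z,\nu) \le \cB_{s(z)}(\mu^*,\nu^*)$.
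Hence the test
\[
\phi = r \sum_s \Pr[s(Z)=s]\,\one_{F_s}
\]
satisfies
\[
\nu^*(\phi) \le r\,\Ex[s(Z)] \le \Ex[\nu(S_Z)] \le \kappa
\qquad\text{and}\qquad
\mu^*(\phi) \ge r^2\,\Ex\big[\cB_{s(Z)}(\mu^*,\nu^*)\big] \ge r^2 p .
\]
Testability gives $r^2 p \le \cB_\kappa(\mu^*,\nu^*)$.
Now let $r \to 1$. \qed

\subsection{Proof of Theorem~\ref{thm:dpsgd}}

Write $\mu = \mu_{T,\sigma,q}$ and $\nu = \nu_{T,\sigma}$.

\paragraph{Two laws on one space.}
Consider outcomes $(Z,K,Y_1,\dots,Y_T)$ with $Y_t \in \R^{d+1}$.
Each outcome defines a run of \eqref{eq:dpsgd} in which the residual $b_t v(\theta_t,Z) + N_t$ is replaced by the first $d$ coordinates of $Y_t$.
The resulting view $W$ is a function of $(K,Y_1,\dots,Y_T)$ alone.
Let $S$ be the event $\rho(Z,R(W)) \le \eta$, and put
\[
u_t = \Big(v(\theta_t,Z),\ \sqrt{1-\|v(\theta_t,Z)\|^2}\Big) ,
\qquad
X_t = \langle u_t, Y_t\rangle .
\]
Note that $u_t$ is a unit vector determined by the history $H_t = (Z,K,Y_1,\dots,Y_{t-1})$.

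We define two laws $P$ and $Q$.
Under both, $Z \sim \pi$, and $K$ is drawn independently as in DP-SGD.
Given $H_t$, we draw
\[
Y_t \sim (1-q)\,\cN(0,\sigma^2 I) + q\,\cN(u_t,\sigma^2 I) \ \text{ under } P ,
\qquad
Y_t \sim \cN(0,\sigma^2 I) \ \text{ under } Q .
\]
Under $P$ the run is exactly \eqref{eq:dpsgd}, so $P(S) = p$.
Under $Q$ the view is independent of $Z$, so $Q(S) \le \kappa$ by \eqref{eq:baseline}.

\paragraph{The likelihood ratio.}
Since $\|u_t\| = 1$, the density of $\cN(u_t,\sigma^2 I)$ relative to $\cN(0,\sigma^2 I)$ at $Y_t$ is $e^{(2X_t-1)/(2\sigma^2)}$.
Multiplying the conditional densities over $t$ gives $dP/dQ = L(X)$, where $L = d\mu/d\nu$ is the function in \eqref{eq:L}.
Under $Q$, the law of $X_t$ given $H_t$ is $\cN(0,\sigma^2)$, again because $\|u_t\| = 1$.
As $H_t$ determines $X_1,\dots,X_{t-1}$, it follows that $X \sim \nu$ under $Q$.

\paragraph{The threshold.}
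Suppose that $q>0$ and $\kappa>0$.
The function $L$ is positive and strictly increasing in $x_1$, so its level sets are $\nu$-null.
Thus $a \mapsto \nu(L>a)$ decreases continuously from $1$ to $0$ on $[0,\infty)$, and there is an $a \ge 0$ for which $F = \{L>a\}$ has $\nu(F) = \kappa$.
At every outcome,
\begin{equation}\label{eq:pointwise}
L(X)\,\one_S \le (L(X)-a)\,\one_F(X) + a\,\one_S .
\end{equation}
Taking expectations under $Q$,
\[
p = P(S) \le \mu(F) - a\,\nu(F) + a\,Q(S) \le \mu(F) \le \cB_\kappa(\mu,\nu) .
\]

Finally, if $q=0$ or $\kappa=0$, then $P = Q$ or $Q(S)=0$ respectively, and in both cases $p \le \kappa$.
The case $\kappa=0$ is then immediate.
If $q=0$, then $\mu=\nu$ has events of every probability, so $\kappa = \cB_\kappa(\mu,\nu)$. \qed

\end{document}
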